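# Self-Annealing of Quantization-Based Optimization: A Sharp Hajek Threshold for the Mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we ask what quantization-based optimization does if its quantizer is never refined. We consider local search on a sum of $N$ integer-valued 1-Lipschitz terms, where a move is accepted exactly when the objective, rounded to mesh $m$, does not increase. As $N\to\infty$, the search becomes simulated annealing at a temperature set by its own state. This limit converges to the global minimum if and only if $m$ exceeds Hajek's critical depth $D^*$. For such $m\ge2$, the temperature is asymptotic to $(m-1)/\log t$ and the error per coordinate has order $t^{-1/(m-1)}$, although the algorithm has neither a schedule nor a random acceptance test. The error bounds also hold at finite $N$ for polynomially long times. Finally, we determine all monotone mesh schedules that converge. Those that work for every landscape make the quantizer coarser over time.

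## 1 Introduction

A local search must sometimes move uphill to find a global minimum. Simulated annealing (SA) [3] uses a random acceptance test and a cooling schedule for this purpose. Hajek [4] proved that the schedule $c/\log t$ succeeds exactly when $c\ge D^*$, the largest depth of a non-global minimum.

Seok and Cho [1] proposed a deterministic test: round the objective, and accept a candidate if its rounded value is no worse. In [1, 2] they treat the rounding error as independent white noise, pass to a Langevin equation, and obtain cooling by refining the quantizer. In that description, a fixed mesh means a fixed temperature.

We analyze the acceptance rule itself, without the white noise hypothesis, on large separable problems. We find that a fixed mesh already produces logarithmic cooling, and we obtain necessary and sufficient conditions for convergence together with the exact rate. Hajek's theorem does not yield these results, because the temperature here is produced by feedback and need not be monotone. The main work is to show that the search cannot freeze while shallow minima are still occupied.

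Several earlier ideas are related. The distance from the objective to the top of its quantization cell acts like the demon of Creutz [5], whose energy distribution measures temperature. Record-to-record travel [6] and bounded demon algorithms [7] are heuristics that cap such a reserve, and our fixed-mesh results also cover the former. Slow relaxation caused by entropy alone is known from glass models [8], and plateau crossing has been analyzed for objectives without traps [9]. We know of no earlier derivation of the cooling law or of the threshold below.

## 2 Preliminaries

### 2.1 Definitions of quantization and depth

**Definition 1.** For a positive integer $m$, called the *mesh*, the quantization of an integer $F$ is
$$F^Q=m\lfloor F/m+1/2\rfloor .$$
Each cell consists of $m$ consecutive integers. The *slack* $e\in\{0,\dots,m-1\}$ is the largest integer in the cell of $F$, minus $F$.

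This is the quantizer of [1] with $Q_p=1/m$, and the slack is the quantization error up to an additive constant. On integers, every $Q_p\ge1$ gives the same comparisons as $m=1$.

Let $S$ be a finite set with symmetric proposal probabilities $q(a,b)=q(b,a)$, where $q(a,a)=0$ and $\sum_bq(a,b)\le1$. States are adjacent if $q(a,b)>0$. The problem is to minimize
$$F(x)=\sum_{i=1}^Nf(x_i),\qquad x\in S^N .$$

**Assumption 1.** The function $f$ is integer-valued, and $|f(a)-f(b)|\le1$ for adjacent states. On each connected component of $S$, it is nonconstant and has minimum $0$.

This is a discrete Lipschitz condition. Any number of local minima, ties and plateaus is allowed. Several components allow coordinates of several types.

**Definition 2.** The *depth* $D(a)$ is the least integer $j\ge0$ such that some path from $a$ inside $\{f\le f(a)+j\}$ reaches a state with smaller $f$. Thus $D(a)=\infty$ exactly when $f(a)=0$. The *critical depth* is $D^*=\max\{D(a):f(a)>0\}$.

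### 2.2 The algorithm

> **Algorithm 1: Local search with a quantized objective**
>
> **Input:** a mesh schedule $m(t)$ and a law $\mu_0$ with full support on $S$.
>
> 1. Draw the coordinates of $X_0$ independently from $\mu_0$.
> 2. At the times of a Poisson process of rate $N$, choose a coordinate $i$ of the current point $x$ uniformly. With probability $q(x_i,b)$, form a candidate $y$ by changing $x_i$ to $b$.
> 3. Move to $y$ if $F^Q(y)\le F^Q(x)$, with both values rounded to mesh $m(t)$.

Schedules are deterministic and right-continuous, with finitely many changes in bounded time. One unit of time costs at most $N$ evaluations on average.

Downhill and flat moves are always accepted. An uphill move is accepted exactly when $e\ge1$, and it lowers $e$ by one. A downhill move raises $e$ by one modulo $m$.

For a probability vector $\mu$ on $S$, set
$$E(\mu)=\sum_a\mu(a)f(a),\quad d(\mu)=\sum_{f(b)<f(a)}\mu(a)q(a,b),\quad u(\mu)=\sum_{f(b)>f(a)}\mu(a)q(a,b).$$
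Let $\mu^N_t$ be the empirical law of the coordinates of $X_t$. Then $E(\mu_t^N)=F(X_t)/N$, and downhill and uphill proposals occur at rates $Nd$ and $Nu$. The next lemma takes the place of the white noise hypothesis.

**Lemma 1.** Fix $d,u\ge0$ with $0<\kappa\le d+u\le1$. Let $e$ move to $e+1$ modulo $m$ at rate $d$, and to $e-1$ at rate $u$ when $e\ge1$. This chain has a single closed class, and its stationary law is
$$\pi(e)=\frac1{P_m}\sum_{l=e}^{m-1}d^lu^{m-1-l},\qquad P_m=\sum_{l=0}^{m-1}(l+1)d^lu^{m-1-l}.$$
Put $Z_m=1-\pi(0)$ and $J_m=d-Z_mu$. Then $J_m=md^m/P_m$, and $J_m$ is nonincreasing in $m$. For $m\ge2$,
$$d/2\le Z_m\le 2d/\kappa,\qquad (d/2)^m\le J_m\le d\,(4d/\kappa)^{m-1}.\tag{1}$$

A uniform slack would accept uphill moves with the constant probability $1-1/m$. By (1), the true slack concentrates at $0$ as downhill moves become rare.

## 3 Analysis of the algorithm

### 3.1 Fundamental dynamics

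For $z\in[0,1]$, let $L_z$ be the Metropolis generator on $S$ at temperature $T=1/\log(1/z)$. Its rates are $zq(a,b)$ for uphill moves and $q(a,b)$ for all other moves.

**Theorem 2.** As $N\to\infty$, the process $\mu^N_t$ converges in probability, uniformly on bounded time intervals, to the unique solution of
$$\dot\mu_t=\mu_tL_{z(t)},\qquad z(t)=Z_{m(t)}\bigl(d(\mu_t),u(\mu_t)\bigr)\tag{2}$$
that starts at $\mu_0$. Along this solution, $\frac{d}{dt}E(\mu_t)=-J_{m(t)}$.

The limit is therefore SA with a feedback temperature. Informally, the objective falls at a rate of order $z^m$, while a minimum of depth $D$ is left at a rate of order $z^D$. Each escape creates new downhill moves and so raises $z$. If $D<m$, this reheating outweighs the cooling until the minimum is nearly empty.

### 3.2 Convergence to the global minimum

We write $A\asymp B$ if $A/B$ lies between two positive constants that do not depend on $t$ or $N$.

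**Theorem 3.** Fix a mesh $m\ge2$, and let $\mu_t$ solve (2).

(a) If $m>D^*$, then for all $t\ge0$,
$$E(\mu_t)\asymp(1+t)^{-1/(m-1)},\qquad \frac1{T(t)}=\frac{\log(1+t)}{m-1}+O(1).$$

(b) If $m\le D^*$, then $\inf_tE(\mu_t)>0$, although $\mu_t\{D<m\}\to0$.

The threshold $m-1\ge D^*$ is Hajek's condition for the constant $c=m-1$, including the case of equality. The error bounds also hold for the finite system.

**Theorem 4.** Fix $m\ge2$. There are constants $c,C>0$ such that, with probability tending to one as $N\to\infty$, the following holds for all $t\le N^{1/8}$.

(a) If $m>D^*$, then $cN(1+t)^{-1/(m-1)}\le F(X_t)\le CN(1+t)^{-1/(m-1)}$.

(b) If $m\le D^*$, then $F(X_t)\ge cN$.

In case (a), reaching $F\le\varepsilon N$ for a small fixed $\varepsilon$ takes $\Theta(N\varepsilon^{-(m-1)})$ evaluations with high probability. Since $F^Q$ never increases, $F$ can later rise by at most $m-1$.

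We now let the mesh vary.

**Theorem 5.** Let $m(t)$ be nonincreasing or nondecreasing, and let $\mu_t$ solve (2). Then $E(\mu_t)\to0$ if and only if
$$\lim_{t\to\infty}m(t)>D^*\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{m(t)}{\log t}=0 .$$

Unlimited refinement amounts to $m=1$ eventually, so it fails in this setting whenever $D^*\ge1$. This conclusion concerns local moves, and it does not apply to the blind global sampling also considered in [1]. The coarsening schedule $m(t)=\lceil\sqrt{\log(t+2)}\,\rceil$ succeeds on every landscape satisfying Assumption 1.

## 4 Examples

**Independent sets.** Take $N$ disjoint copies of the bipartite graph $K_{2,3}$. A coordinate is an independent set $I$ in one copy, a move adds or deletes a vertex, and $f(I)=3-|I|$. The side with two vertices is a local minimum with $f=1$ and depth $D^*=2$. The following table comes from Theorems 3 and 5.

| Mesh | Error $E(\mu_t)$ as $t\to\infty$ |
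|---|---|
| $1$ or $2$ | bounded away from $0$ |
| $3$ | $\asymp t^{-1/2}$ |
| $4$ | $\asymp t^{-1/3}$ |
| $8$ | $\asymp t^{-1/7}$ |
| $\lceil\sqrt{\log(t+2)}\,\rceil$ | tends to $0$ |
| $\lceil\log(t+2)\rceil$ | bounded away from $0$ |

For every mesh, this example has absorbing points with $F$ of order $N$: put each coordinate at a local minimum and make the slack zero. Convergence therefore cannot follow from reachability alone.

**Comparison with SA.** Catoni [10] showed that the best polynomial exponent for the failure probability of SA, over nonincreasing schedules tuned to the horizon, is $\min f(a)/D(a)$, taken over $0<D(a)<\infty$. This equals $1/D^*$ if some deepest minimum has $f=1$, as above. The fixed mesh $D^*+1$ then attains the same exponent. On other landscapes, tuned SA can be faster.

**The Lipschitz condition is needed.** For $m\ge2$, take a path $a,b,c$ with values $m-1,m,0$, so that $D^*=1<m$. The move $c\to b$ is never accepted, and $b\to c$ preserves the slack. The number of coordinates at $a$, minus the slack, therefore never decreases. Hence the number at $a$ never falls by more than $m-1$, and the search fails.

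**Record-to-record travel.** This algorithm [6] accepts $y$ if $F(y)$ is less than the best value so far plus $m$. Its slack is capped at $m-1$ instead of wrapping around. The slack chain again has a single closed class, now with $\pi(e)=d^eu^{m-1-e}/P'$, where $P'=\sum_{l<m}d^lu^{m-1-l}$. For $m\ge2$, this gives $Z=1-\pi(0)\asymp d$ and $d-Zu=d^m/P'\asymp d^m$. The proofs for fixed $m$ use only these properties. Thus Theorems 2–4 hold for record-to-record travel, with this $Z$.

## 5 Conclusion

On large separable problems, a fixed quantizer generates a logarithmic cooling schedule, and its mesh plays the role of Hajek's constant. The mechanism is the dependence of the rounding error on the state, which the white noise hypothesis omits.

Our proofs do not cover interacting objectives such as the traveling salesman problem. At finite $N$, the lower bounds are proved only up to time $N^{1/8}$. Both extensions remain open.

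---

# Appendix

## A Notations

- $n=|S|$, $h=\max f$, and $q_0$ is the least positive value of $q$. The norm is the $\ell^1$ norm.
- A *flow* is a probability vector $\nu_t$ solving $\dot\nu_t=\nu_tL_{z(t)}$ for a deterministic, piecewise continuous $z(t)\in[0,1]$. The corresponding Markov chain is $Y_t$, and $\mathbb P_a$ is its law started at $a$.
- Along a flow, $d(t),u(t),E(t)$ are evaluated at $\nu_t$, and $\delta_j(t)=\nu_t\{D\le j\}$. We have
$$\dot E=zu-d,\qquad d\le\delta_0\le\delta_1\le\cdots\le E .$$
- The positive constants $c,C$ may change from line to line and may depend on $(S,q,f)$.

## B Auxiliary Lemmas

**Lemma B1.** Every flow satisfies $\nu_t\ge e^{-(t-s)}\nu_s$ for $s\le t$, and $d(t)\ge c\,\delta_0(t-1)$ for $t\ge1$. If $\min\nu_0\ge\rho>0$, then $d+u\ge\kappa$ at all times, where $\kappa=\kappa(\rho)>0$ does not depend on $z$.

*Proof.* The first bound holds because the total jump rate is at most one. In unit time, the chain follows a given flat path of length less than $n$, and makes no other move, with probability at least $e^{-1}q_0^n/n!$.

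From a state of depth zero, such a path leads to a state with a downhill move. This gives the second bound. From any state, such a path leads to a state with a non-flat move. This gives the third bound for $t\ge1$, and the first bound gives it for $t\le1$. ∎

The next two lemmas assume that, on the time interval in question,
$$\varepsilon/K\le z(t)\le K\varepsilon,\qquad 0<\varepsilon\le1,\quad K\ge1.\tag{3}$$
Both use the following observation. Suppose adjacent states $a,b$ carry masses $g(a)\varepsilon^{f(a)}$ and $g(b)\varepsilon^{f(b)}$, with $g(a)\ge2Kg(b)$. Put $H=\max(f(a),f(b))$. Then
$$\text{net flux from }a\text{ to }b\ \ge\ \frac{q_0}{2K}\,g(a)\,\varepsilon^{H}.\tag{4}$$
Indeed, the flux divided by $q(a,b)\varepsilon^H$ equals $(z/\varepsilon)g(a)-g(b)$, $g(a)-g(b)$, or $g(a)-(z/\varepsilon)g(b)$, according as the move is uphill, flat or downhill.

The first lemma is a stability estimate of the kind discussed in [12], but uniform in $\varepsilon$. Its proof adapts the geometric weights that Hendrickx and Tsitsiklis [13] use for cut-balanced systems.

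**Lemma B2.** Under (3), there is $C=C(K)$ such that $\mathbb P_a(Y_t=b)\le C\varepsilon^{f(b)-f(a)}$. Moreover, for integers $l\ge1$,
$$\mathbb P_a\Bigl(\max_{s\le t}f(Y_s)\ge f(a)+l\Bigr)\le Ct\varepsilon^l,\qquad \mathbb P_a\bigl(f(Y_t)\ge f(a)+l\bigr)\le C\min(1,t)\,\varepsilon^l.\tag{5}$$

*Proof.* Put $\Lambda=4K$ and $w(A)=\sum_{v\in A}(n+1)^{h-f(v)}$. For the first claim we may assume $n\varepsilon\le\frac12\Lambda^{-w(S)}$, since it is trivial for larger $\varepsilon$. List $A=\{v_1,\dots,v_r\}$ in nondecreasing order of $f$, and define
$$\Phi(A)=\sum_{i=1}^r\varepsilon^{f(v_i)}\Lambda^{-w(\{v_1,\dots,v_i\})},\qquad\Phi(\emptyset)=0.$$
The order of ties does not matter.

For $v\in A$, list $v$ last in its level. Removing it deletes its own term and increases each later term by at most $\varepsilon^{f(v)+1}$. Hence
$$\Phi(A)-\Phi(A\setminus\{v\})\ge\varepsilon^{f(v)}\bigl(\Lambda^{-w(A)}-n\varepsilon\bigr)\ge\tfrac12\varepsilon^{f(v)}\Lambda^{-w(A)}.$$
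For $v'\notin A$, insert $v'$ last in its level. The later terms decrease, and the weight of $v'$ exceeds the total weight of all higher states by at least one. Hence
$$\Phi(A\cup\{v'\})-\Phi(A)\le\varepsilon^{f(v')}\Lambda^{-w(A)-1}.$$

Let $\nu_t$ be the law of $Y_t$ under $\mathbb P_a$, and let $\Gamma(t)=\max_{A\ne\emptyset}\nu_t(A)/\Phi(A)$. If $A$ attains the maximum, then for $v\in A$ and $v'\notin A$,
$$\nu_t(v)\ge\tfrac12\Gamma\varepsilon^{f(v)}\Lambda^{-w(A)},\qquad \nu_t(v')\le\Gamma\varepsilon^{f(v')}\Lambda^{-w(A)-1}.$$
By (4), every edge leaving $A$ carries nonnegative net flux. The Lipschitz function $\Gamma$ therefore has nonpositive derivative almost everywhere. Since $\Gamma(0)\le\Lambda^{w(S)}\varepsilon^{-f(a)}$ and $\Phi(\{b\})\le\varepsilon^{f(b)}$, the first claim follows.

The expected number of uphill jumps from level $f(a)+l-1$ up to time $t$ is now at most $Ct\varepsilon^{l-1}K\varepsilon$. This gives the first bound in (5). Combining it with the first claim gives the second. ∎

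**Lemma B3.** Let $D(a)\le j$ and $\theta>0$, and assume (3) on $[0,\theta\varepsilon^{-j}]$. Let $\sigma$ be the first time that $f(Y_t)<f(a)$. Then $\mathbb P_a(\sigma\le\theta\varepsilon^{-j})\ge c(K,\theta)>0$.

*Proof.* Extend $z$ to later times by the value $\varepsilon$. For $M\ge1$, put $\lambda=M\varepsilon^j$, $\eta=q_0/(4KnM)$, and
$$G(b)=\lambda\int_0^\infty e^{-\lambda t}\,\mathbb P_a(Y_t=b,\ t<\sigma)\,dt,\qquad p=\mathbb E_ae^{-\lambda\sigma}=1-G(S).$$
We claim that $p\ge\eta^{n+1}/2$. We may assume $p\le1/2$.

Put $g(b)=G(b)\varepsilon^{f(a)-f(b)}$. Since $G$ vanishes below level $f(a)$, we have $g\ge G$, and so $\max g\ge1/(2n)$. One of the $n$ intervals $[\eta^{i+1}/(2n),\eta^i/(2n))$, $0\le i<n$, contains no value of $g$. Thus there is $\gamma\ge\eta^n/(2n)$ such that $A=\{g\ge\gamma\}$ is nonempty and $g<\eta\gamma$ outside $A$.

Integrate the forward equation of the chain killed at $\sigma$ against $\lambda e^{-\lambda t}$. The resulting net flux out of $A$ equals $\lambda(\mathbf 1_{a\in A}-G(A))$. On each edge it is the flux of the masses $G$, with $z$ replaced by a weighted time average that still satisfies (3). By (4), each edge leaving $A$ contributes at least $q_0\gamma\varepsilon^{H-f(a)}/(2K)$.

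The total flux is therefore nonnegative, which forces $a\in A$. An escape path from $a$ ends outside $A$, so it leaves $A$ through an edge with $H\le f(a)+j$. Consequently,
$$\frac{q_0\gamma\varepsilon^j}{2K}\le\lambda\bigl(p+G(S\setminus A)\bigr)\le M\varepsilon^j(p+n\eta\gamma).$$
This gives $p\ge n\eta\gamma\ge\eta^{n+1}/2$, as claimed.

Finally, $\mathbb P_a(\sigma\le\theta\varepsilon^{-j})\ge p-e^{-M\theta}$. The lower bound on $p$ is polynomial in $1/M$, so a large $M$ completes the proof. ∎

The next lemma is the main step. It shows that the uphill acceptance probability stays comparable to the mass of all shallow states.

**Lemma B4.** Let $k\ge1$ be an integer. Let $\nu_t$ be a flow on $[0,t^*)$, where $t^*\le\infty$, with $\min\nu_0\ge\rho>0$. Suppose that
$$d/B\le z\le Bd,\qquad -\dot E\le Bd^{k+1}.\tag{6}$$
The following hold with constants that depend on $k,B,\rho$ but not on $t^*$.

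(i) $\delta_k\le Cd$.

(ii) $d(t)\ge c(1+t)^{-1/k}$.

(iii) If also $-\dot E\ge d^{k+1}/B$ and $D^*>k$, then $E\ge c$.

*Proof.* We show that $\delta_j\le Cd$ by induction on $j=0,\dots,k$.

**The case $j=0$.** For $t\le1$, Lemma B1 gives $d\ge c$. A state of positive depth has no downhill move, and flat moves preserve depth. Hence $\dot\delta_0\le z\le Bd$. For $t\ge1$, Lemma B1 now gives
$$\delta_0(t)\le\delta_0(t-1)+B\int_{t-1}^td(s)\,ds\le Cd(t).$$

**Windows.** Let $1\le j\le k$, put $y=\delta_{j-1}$, and assume $y\le Cd$. Then $z\asymp d\asymp y$. Let $\theta\in(0,1]$ be a constant chosen below.

Set $t_0=0$ and $\varepsilon_i=y(t_i)$. Let $t_{i+1}$ be the first time after $t_i$ at which $y$ reaches $\varepsilon_i/2$ or $2\varepsilon_i$, capped at $t_i+\theta\varepsilon_i^{-j}$ and at $t^*$. These times do not accumulate, since $y$ is Lipschitz and $y(t)\ge\rho e^{-t}$.

On the window $[t_i,t_{i+1}]$, condition (3) holds with $\varepsilon=\varepsilon_i$ and with $K$ independent of $i$ and $\theta$. Fix a window, write $s=t_i$, and let $t=s+\tau$ lie in it. By (6) and $j\le k$,
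$$E(s)-E(t)\le C\tau\varepsilon^{k+1}\le C\theta\varepsilon.\tag{7}$$

**Step 1: $y$ cannot halve within a window.** Define $\ell=f-\mathbf 1_{\{D\le j-1\}}$, so that $y=E-\mathbb E\,\ell(Y)$. Let $a=Y_s$ and $b=Y_t$. We claim that $\ell(b)\le\ell(a)$ whenever
$$f(b)\le\ell(a)+1\qquad\text{and}\qquad\max_{[s,t]}f(Y)\le\ell(a)+j.\tag{8}$$
Only the case $f(b)=\ell(a)+1$ needs an argument. Retrace the trajectory from $b$ to $a$. If $D(a)\le j-1$, continue along an escape path from $a$. The combined path reaches level $\ell(a)<f(b)$ without exceeding $\ell(a)+j=f(b)+j-1$. Thus $D(b)\le j-1$ and $\ell(b)=\ell(a)$.

We next bound the probability that (8) fails, using (5).

- If $D(a)\ge j$, it is at most $C(\min(1,\tau)\varepsilon^2+\tau\varepsilon^{j+1})$.
- If $D(a)\le j-1$, it is at most $C(\min(1,\tau)\varepsilon+\tau\varepsilon^j)$. These starting states have total mass $\varepsilon$.

We have $\min(1,\tau)\varepsilon\le\tau^{1/j}\varepsilon\le\theta^{1/j}$ and $\tau\varepsilon^j\le\theta$. Since $\ell$ is bounded, it follows that $\mathbb E[\ell(Y_t)-\ell(Y_s)]\le C\theta^{1/j}\varepsilon$. Together with (7), this gives
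$$y(t)\ge(1-C\theta^{1/j})\,\varepsilon,$$
where $C$ is independent of $\theta$. Fix $\theta$ so that the right side exceeds $\varepsilon/2$.

Apart from a last window cut off at $t^*$, every window is now either *doubling*, meaning $\varepsilon_{i+1}=2\varepsilon_i$, or *full*, meaning that its length is $\theta\varepsilon_i^{-j}$.

**Step 2: a full window starts with $\delta_j(s)\le C\varepsilon$.** Let $t$ be its end, and let $W=\min_{[s,t]}f(Y)$. Lemma B3 gives $\mathbb E[f(Y_s)-W]\ge c\,\delta_j(s)$.

Let $\sigma_l$ be the first time in $[s,\infty)$ at which $f(Y)=l$. Then
$$f(Y_t)-W\le\sum_{l=0}^h\mathbf 1_{\{\sigma_l\le t\}}\,(f(Y_t)-l)_+ .$$
By the strong Markov property and (5), the right side has mean at most $C\varepsilon$. Hence $E(s)-E(t)\ge c\,\delta_j(s)-C\varepsilon$, and (7) proves the claim.

**Step 3: deep states remain deep.** Suppose $D(a)>j$. By (5), with probability at least $1-C\varepsilon$ the trajectory from $a$ stays in $\{f\le f(a)+j\}$ and has $f(Y_t)\le f(a)$. On this event, the definition of depth gives $f(Y_t)=f(a)$ and $D(Y_t)>j$. In every window, therefore,
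$$\delta_j(t)\le\delta_j(s)+C\varepsilon.\tag{9}$$

**Step 4: completing the induction.** Let $R_i=\delta_j(t_i)/\varepsilon_i$, so that $R_0\le1/\rho$. After a doubling window, (9) gives $R_{i+1}\le(R_i+C)/2$. After a full window, Step 2 and (9) give $R_{i+1}\le C$. Hence $R_i$ is bounded. Using (9) again, we get $\delta_j\le Cy\le Cd$ at all times. This proves (i).

**Proof of (ii).** Use the windows for $j=k$. After a full window, $t_{i+1}\ge\theta\varepsilon_i^{-k}$, so
$$\varepsilon_{i+1}\ge\varepsilon_i/2\ge\tfrac12(\theta/t_{i+1})^{1/k}.$$
A doubling window increases $\varepsilon_i$. By induction, $\varepsilon_i\ge c(1+t_i)^{-1/k}$. Since $d\ge c\varepsilon_i$ throughout the $i$th window, (ii) follows.

**Proof of (iii).** Use the same windows. Now $E$ is nonincreasing, and each full window lowers it by at least $c\varepsilon_i$. The sum of $\varepsilon_i$ over full windows is therefore bounded.

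Over a maximal run of doubling windows, the sum of $\varepsilon_i$ is at most the value of $y$ at the end of the run. Except possibly for the last run, this is the starting value of a full window. Since $y\le1$, we conclude that $\sum_i\varepsilon_i\le C$ over all windows.

The set $V=\{k<D<\infty\}$ is nonempty. For $t$ in the $i$th window, Step 3 and Lemma B1 give
$$\nu_t(V)\ge\max\bigl(1-C\varepsilon_i,\ e^{-\theta\varepsilon_i^{-k}}\bigr)\,\nu_{t_i}(V)\ge e^{-C'\varepsilon_i}\,\nu_{t_i}(V).$$
The last inequality uses the first entry when $C\varepsilon_i\le1/2$ and the second otherwise. Multiplying over the windows gives $E\ge\nu_t(V)\ge c$. ∎

## C Proof of the Lemma in Section 2

### C.1 Proof of Lemma 1

State $0$ can be reached from every state, so there is a single closed class. With the convention $\pi(m)=0$, telescoping gives
$$d\,\pi(e)-u\,\pi(e+1)=d^m/P_m,\qquad 0\le e<m.$$
The current is thus constant around the cycle, and $\pi$ is stationary. Summing over $e$ gives $J_m=md^m/P_m$.

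For $u>0$, we have $Z_m=\bar l/(1+\bar l)$, where $\bar l$ is the mean of $l\in\{0,\dots,m-1\}$ under the weights $(d/u)^l$. Hence $Z_m$ is nondecreasing in $m$, and $J_m$ is nonincreasing. By continuity, this also holds for $u=0$.

For $m\ge2$, it follows that $Z_m\ge Z_2=d/(u+2d)\ge d/2$. Also $Z_mu\le d$ and $Z_md\le d$, so $Z_m\le2d/\kappa$. The bounds on $J_m$ follow from $(\kappa/2)^{m-1}\le P_m\le m^2$ and $m\le2^{m-1}$. ∎

## D Proofs of Theorems in Section 3

### D.1 Proof of Theorem 2

Write $Z_m(\mu)=Z_m(d(\mu),u(\mu))$, with the value $0$ if $d+u=0$. The vector field in (2) is Lipschitz wherever $d+u$ is bounded below. Every solution is a flow, so Lemma B1 gives global existence and uniqueness. The formula for $\dot E$ follows from the definition of $J_m$.

For convergence, we average over the slack with a corrector, which is a standard method for fast variables (see [11] for general averaging results). Fix $m$, and condition on an initial point with $\min\mu_0^N\ge\rho$. Let $\kappa=\kappa(\rho)$ be as in Lemma B1, and put $z^N(t)=Z_m(\mu^N_t)$. For each realization of $z^N$, let $\nu^N$ be the flow with this schedule that starts at $\mu_0^N$. We claim that for large $N$, $1\le t^*\le N$ and $0<\xi\le\kappa/4$,
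$$\mathbb P\Bigl(\sup_{t\le t^*}\|\mu^N_t-\nu^N_t\|>\xi\Bigr)\le\frac{C(t^*)^3}{N\xi^2}.\tag{10}$$

Stop the process at the first time $\sigma$ when $(d+u)(\mu_t^N)<\kappa/2$. Let $\mathcal G_\mu$ be the generator in Lemma 1. It has a single closed class, so the equation
$$\mathcal G_\mu\psi_\mu(e)=\mathbf 1_{\{e\ge1\}}-Z_m(\mu),\qquad\psi_\mu(0)=0,$$
has a unique solution. By Cramer's rule, this solution is bounded and Lipschitz in $\mu$ on $\{d+u\ge\kappa/4\}$.

Put $\Psi(\mu,e)=\psi_\mu(e)\,\mu(L_1-L_0)$. Before $\sigma$, the generator $\mathcal A$ of the pair $(\mu^N,e)$ satisfies
$$\mathcal A\mu=\mu L_0+\mathbf 1_{\{e\ge1\}}\,\mu(L_1-L_0),\qquad \mathcal A\Psi=N\mathcal G_\mu\Psi+O(1).$$
Hence $\mathcal A(\mu-\Psi/N)=\mu L_{Z_m(\mu)}+O(1/N)$. It follows that
$$r_t=\mu_t^N-\mu_0^N-\int_0^t\mu_s^NL_{z^N(s)}\,ds$$
is, up to $\sigma$, a martingale plus $O((1+t)/N)$. The martingale has jumps of size $O(1/N)$ at rate at most $N$. Doob's inequality gives $\mathbb E\sup_{t\le t^*\wedge\sigma}\|r_t\|^2\le Ct^*/N$.

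The vector $v=\mu^N-\nu^N-r$ solves $\dot v=(v+r)L_{z^N}$ with $v_0=0$. Stochastic matrices contract the $\ell^1$ norm, so variation of constants yields
$$\|\mu_t^N-\nu_t^N\|\le(1+2t)\sup_{s\le t}\|r_s\|.$$
Chebyshev's inequality now proves (10) for the stopped process. If the stopped distance is at most $\xi$, then Lemma B1 gives $(d+u)(\mu^N_{t^*\wedge\sigma})\ge3\kappa/4$, and so $\sigma>t^*$. This proves (10).

Take $\rho=\frac12\min\mu_0$. By the law of large numbers, $\mu_0^N\to\mu_0$ in probability. Outside the event in (10),
$$\|\dot\nu^N_t-\dot\mu_t\|\le C\bigl(\|\nu_t^N-\mu_t\|+\xi\bigr).$$
Gronwall's inequality proves the theorem for fixed $m$. For a varying mesh, apply the argument successively on its intervals of constancy. This is possible because the initial slack was arbitrary and $\mu_t$ keeps full support. ∎

### D.2 Proof of Theorem 3

Lemmas 1 and B1 give $z\asymp d$ and $-\dot E\asymp d^m$. Thus Lemma B4 applies with $k=m-1$.

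If $m>D^*$, then $\delta_k=\mu_t\{f>0\}\ge E/h$. Part (i) gives $E\asymp d\asymp z$. Hence $-\dot E\asymp E^m$, and integration yields $E^{-(m-1)}\asymp1+t$. Taking the logarithm of $z\asymp E$ gives the temperature law.

If $m\le D^*$, part (iii) gives $E\ge c$. Moreover, $\int_0^\infty d^m\,dt<\infty$ and $d$ is Lipschitz, so $d\to0$. By part (i), $\mu_t\{D<m\}\to0$. ∎

### D.3 Proof of Theorem 4

Apply (10) with $t^*=N^{1/8}$ and $\xi=N^{-0.3}$. Its right side is $O(N^{-1/40})$. We may therefore work on the event that $\min\mu_0^N\ge\frac12\min\mu_0$ and $\|\mu^N_t-\nu^N_t\|\le\xi$ on $[0,t^*]$. The rest of the argument is deterministic, with $d$ and $E$ evaluated along $\nu^N$.

Let $t'$ be the first time that $d^m\le N^{-0.28}$, capped at $t^*$. Before $t'$,
$$|z^N-Z_m(\nu^N)|\le CN^{-0.3}\le CN^{-0.02}\,d^m .$$
By (1), for large $N$ we have $z^N\asymp d$ and $-\dot E=d-z^Nu\asymp d^m$, with constants independent of $N$. Thus Lemma B4 applies on $[0,t')$ with $k=m-1$. Part (ii) gives
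$$d^m\ge c(1+t^*)^{-m/(m-1)}\ge cN^{-1/4}.$$
By continuity, $t'=t^*$ for large $N$.

The proof of Theorem 3 now gives its bounds for $E(\nu_t^N)$ on $[0,t^*]$. Finally, $|F(X_t)/N-E(\nu_t^N)|\le hN^{-0.3}$. This error is negligible because $(1+t)^{-1/(m-1)}\ge\frac12N^{-1/8}$ on that interval. ∎

### D.4 Proof of Theorem 5

The law $\mu_t$ has full support at every finite time, so we may restart (2) at any time.

Suppose first that $m(t)$ is bounded. It is then eventually equal to a constant $m$, and the second condition holds automatically. For $m\ge2$, apply Theorem 3. For $m=1$, we have $z=0$. If $D^*\ge1$, the nonempty set $\{1\le D<\infty\}$ is never left, so $E$ stays bounded below. If $D^*=0$, every state has a nonincreasing path to $\{f=0\}$, so $E\to0$.

Now suppose that $m(t)\uparrow\infty$. Put $k=\max(D^*,1)$, and choose $s$ with $m(s)\ge k+1$. After time $s$, we have $J_{m(t)}\le J_{k+1}$, so (1) implies (6). Lemma B4(i) gives $d\asymp E$. By (1) again,
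$$(cE)^{m(t)}\le-\dot E\le E\,(CE)^{m(t)-1},\qquad t\ge s.$$

If $E$ decreases to a positive limit, the left inequality gives $-\dot E\ge\eta^{m(t)}$ for some $\eta\in(0,1)$. Since $m$ is nondecreasing, integration gives $(t-s)\eta^{m(t)}\le h$. Hence $\liminf m(t)/\log t>0$.

Conversely, suppose that $\liminf m(t)/\log t>0$ and $E\to0$. The right inequality then gives $-\dot E/E\le t^{-2}$ for large $t$. Thus $\log E$ is bounded below, which is a contradiction. ∎

## References

1. J. Seok and C. S. Cho. Quantization-based optimization: alternative stochastic approximation of global optimization. arXiv:2211.03972.
2. J. Seok and C. Cho. Intuitive analysis of the quantization-based optimization: from stochastic and quantum mechanical perspective. arXiv:2501.00436.
3. S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi. Optimization by simulated annealing. *Science* 220 (1983), 671–680.
4. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13 (1988), 311–329.
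5. M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50 (1983), 1411–1414.
6. G. Dueck. New optimization heuristics: the great deluge algorithm and the record-to-record travel. *J. Comput. Phys.* 104 (1993), 86–92.
7. I. Wood and T. Downs. Demon algorithms and their application to optimization problems. *IEEE World Congress on Computational Intelligence*, 1998.
8. F. Ritort. Glassiness in a model without energy barriers. *Phys. Rev. Lett.* 75 (1995), 1190–1193.
9. D. Antipov and B. Doerr. Precise runtime analysis for plateau functions. arXiv:1806.01331.
10. O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* 20 (1992), 1109–1146.
11. T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992, 186–209.
12. L. Saloff-Coste and J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.
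13. J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58 (2013), 214–218.
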